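\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Ax}[Lem]{Axiom}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A uniqueness theorem for continuous information measures\\ with a chain rule of arbitrary form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We consider continuous, symmetric and expansible functions of one or several probability distributions with a common support. We assume a chain rule in which the conditional distributions of each branch enter through $k$ continuous real quantities. Neither these quantities nor the form of the rule is prescribed. We prove that, once finitely many fixed outcomes are adjoined, such a function depends only on at most $k$ power-logarithmic sums, whose span is uniquely determined. For several distributions, the adjoined outcomes depend on a bound for the likelihood ratios. No outcomes need to be adjoined if the function is real analytic, if it is monotone under data processing, or if the rule involves the function alone and can be solved for the conditional term. For $k=2$, the monotone solutions on pairs are exactly the nondecreasing functions of two normalized Tsallis relative entropies.

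\section{Introduction}

A chain rule expresses the information in a two-stage experiment through its first stage and its conditional second stages. It is the decisive axiom in the uniqueness theorems for Shannon entropy, for the relative entropy \cite{Hob} and for the Tsallis relative entropy \cite{Furu1}; see \cite{ESS} for the classical theory. Modified chain rules were proposed by Wada and Suyari \cite{WS} for the two-parameter entropy of Sharma, Taneja and Mittal (see also \cite{IMS}), and by Furuichi \cite{Furu2} for the two-parameter extended relative entropy
$$
D_{\alpha,\beta}(P\|Q)=\sum_{j=1}^n\frac{p_j^{\alpha}q_j^{1-\alpha}-p_j^{\beta}q_j^{1-\beta}}{\alpha-\beta},\qquad(\alpha\neq\beta).
$$
In these axioms the powers $\alpha$ and $\beta$ are already written into the rule. They therefore do not tell us why powers occur, or whether another rule would single out a quite different quantity.

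The rule in \cite{Furu2} has a feature that the one-parameter rules lack: each conditional pair contributes {\it two} numbers, its relative entropy and an auxiliary sum. This suggests asking which information measures have a chain rule, of any form, in which each branch contributes {\it finitely many} numbers. We study this question for entropies, for relative entropies and for functions of any number of distributions. Our other assumptions are symmetry, expansibility and continuity, including continuity when an outcome disappears with bounded likelihood ratios. The auxiliary quantities are only assumed to be continuous.

Our main theorem says that $k$ auxiliary quantities always come from at most $k$ linear combinations of sums such as
$$
\sum_j p_j^{\alpha}(\log p_j)^{\nu}\qquad\mbox{or}\qquad
\sum_j p_j^{\alpha_1}q_j^{\alpha_2}(\log p_j)^{\nu_1}(\log q_j)^{\nu_2},
$$
with complex exponents, in the following sense. The auxiliary quantities determine these sums. Conversely, the sums determine the information measure as soon as a fixed finite list of outcomes is adjoined. For entropies one list serves all distributions, and for several distributions the list depends on a bound for the likelihood ratios. The min-entropy shows that the list cannot be omitted in general. We show that it can be omitted under each of three common conditions, one of which is real analyticity. Under any of them we obtain a complete classification, together with the least possible $k$.

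The closest earlier results that we know either restrict the rule or assume a sum form. Ili\'c and Stankovi\'c \cite{IS} allow a deformed addition and a quasi-linear mean. Leinster \cite[Section 7.4]{Lei} characterizes the Hill numbers by an unspecified rule for a single quantity, assuming that the rule is monotone and that a replication principle holds. For independent systems, Enciso and Tempesta \cite{ET} determine the regular trace-form entropies that compose by themselves, and Cruz, Calmon and Yu \cite{CCY} do this for $f$-divergences. In dynamic programming, Rowland et al.\ \cite{Row} obtain exponential polynomials for finite families of statistics that are assumed to be expectations; see also \cite{MGV}. Once sums are known to be present, their form follows from the classical description of translation invariant spaces \cite{Eng}. Our task is to produce the sums, in any dimension, without a sum form, an order, a derivative or a mixing operation. This is a problem of the type of Hilbert's fifth problem \cite{GP,BH}, for a semigroup that need be neither cancellative nor a manifold.

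Section 2 recalls the known chain rules and the tools that we use. Section 3 contains the main theorem. In Section 4 we remove the adjoined outcomes, and in Section 5 we return to the two-parameter extended relative entropy.

\section{Review of the chain rules with prescribed form}

Let $P=\{p_i\}$ and $Q=\{q_i\}$ describe the first stage of an experiment. Let $P_i,Q_i$ be the conditional distributions of the second stage, and let $\tilde P,\tilde Q$ be the joint distributions. The one-parameter additivity is
\begin{equation}\label{one}
D(\tilde P\|\tilde Q)=D(P\|Q)+\sum_i p_i^{\alpha}q_i^{1-\alpha}D(P_i\|Q_i).
\end{equation}
The case $\alpha=1$ underlies Hobson's characterization of the relative entropy \cite{Hob}, and the case $\alpha\neq1$ is used in \cite{Furu1} to characterize the Tsallis relative entropy.

Put $M_\beta(P\|Q)=\sum_jp_j^\beta q_j^{1-\beta}$. In the additivity (TR3) of \cite{Furu2}, the first term on the right of Eq.(\ref{one}) is multiplied by $M_\beta(P_i\|Q_i)$. This is unambiguous when that factor does not depend on $i$. The identity that holds for all joint distributions is
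\begin{equation}\label{two}
D_{\alpha,\beta}(\tilde P\|\tilde Q)=\sum_i\frac{p_i^{\alpha}q_i^{1-\alpha}-p_i^{\beta}q_i^{1-\beta}}{\alpha-\beta}M_\beta(P_i\|Q_i)+\sum_ip_i^{\alpha}q_i^{1-\alpha}D_{\alpha,\beta}(P_i\|Q_i).
\end{equation}
Of Eq.(\ref{one}) and Eq.(\ref{two}) we shall keep only the number of quantities contributed by each branch.

Besides the Hahn--Banach theorem and Sard's theorem, we use the following classical results.
\begin{itemize}
\item[(T1)] {\it Borsuk--Ulam theorem}: A continuous map from the unit sphere of a norm on $\R^p$ to $\R^{p-1}$ takes equal values at some points $u$ and $-u$.
\item[(T2)] {\it Dimension theory} \cite{HW}: A continuous map from an $n$-dimensional cube to $\R^r$ has a fibre of dimension at least $n-r$. The dimension of a finite product of nonempty compact metric spaces is at most the sum of their dimensions. A subset of $\R^d$ of dimension $d$ has an interior point.
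\item[(T3)] {\it Steinitz lemma} \cite{GS}: Finitely many vectors in $\R^v$ with norm at most $c$ and sum zero can be ordered so that all partial sums have norm at most $vc$.
\item[(T4)] {\it Invariant spaces} \cite{Eng}: A finite-dimensional translation invariant space of continuous functions on $\R^d$ consists of exponential polynomials.
\end{itemize}

\section{Uniqueness theorem for a chain rule of arbitrary form}

We treat $d$ distributions with a common support, so that $d=1$ for entropies and $d=2$ for relative entropies. An outcome is described by the vector of its $d$ probabilities, which is a point of
$$C=(0,\infty)^d\cup\{0\}.$$
Products and quotients of points are taken coordinatewise, and $\one=(1,\dots,1)$. Let $\Delta_n$ be the set of lists $X=(x_1,\dots,x_n)\in C^n$ with $\sum_jx_j=\one$, and let $\Delta_n^\circ$ consist of those without a zero point. For $Z\in\Delta_n^\circ$ and $X_i=(x_{ij})_j\in\Delta_{m_i}^\circ$, the joint distributions are described by $Z\circ(X_1,\dots,X_n)=(z_ix_{ij})_{i,j}$. For $N=1,2,\dots$ we put
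$$
K_N=\{x\in[0,N]^d:\ x^{(i)}\le Nx^{(j)}\ \mbox{for all}\ i,j\}.
$$
These sets are compact and convex, contain $0$ and $\one$, and increase to $C$.

\begin{Ax}\label{ax}
The function $D:\bigcup_n\Delta_n\to\R^\ell$ satisfies the following conditions.
\begin{itemize}
\item[(A1)] Continuity: $D$ is continuous on $\Delta_n\cap K_N^n$ for all $n$ and $N$.
\item[(A2)] Symmetry and expansibility: $D$ is unchanged when the outcomes are permuted or the outcome $0$ is added.
\item[(A3)] Chain rule with $k$ auxiliary quantities: There are a map $A:\bigcup_n\Delta_n^\circ\to\R^k$, continuous on each $\Delta_n^\circ$, and a function $F$ such that
$$
D(Z\circ(X_1,\dots,X_n))=F(Z;A(X_1),\dots,A(X_n))
$$
for all $Z\in\Delta_n^\circ$ and $X_i\in\Delta_{m_i}^\circ$.
\end{itemize}
\end{Ax}

No regularity of $F$ is assumed, and only $n=2$ will be used in (A3). For $d=1$, (A1) is continuity on the closed simplex. For $d=2$, it holds for every $f$-divergence and every R\'enyi relative entropy of finite order. We allow $\ell>1$ in order to include systems such as $(D_{\alpha,\beta},M_\beta)$.

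\begin{Def}
A power-logarithmic space is a finite-dimensional space $V$ of real functions on $C$ with the following properties. It contains the $d$ coordinate functions. It is invariant under the dilations $\varphi(x)\mapsto\varphi(yx)$, $y\in(0,\infty)^d$. Its elements vanish at $0$, and on $(0,\infty)^d$ they are complex linear combinations of the functions
$$
\prod_{i=1}^d(x^{(i)})^{\alpha_i}(\log x^{(i)})^{\nu_i},\qquad\alpha_i\in\mathbb{C},\quad{\rm Re}\sum_i\alpha_i>0,\quad\nu_i\in\{0,1,2,\dots\}.
$$
\end{Def}

A {\it block} is a finite list of points of $C$, where the order and the zero points are disregarded. We write it as a formal sum $a=\sum_j[x_j]$ with $[0]=0$. Its mass is $|a|=\sum_jx_j$. For $a\ne0$, we let $D(a)$ be the value of $D$ on the normalized list $a/|a|=(x_j/|a|)_j$. We write $\varphi(a)=\sum_j\varphi(x_j)$ and call the numbers $\varphi(a)$, $\varphi\in V$, the {\it $V$-sums} of $a$. Two blocks are {\it interchangeable}, written $a\sim b$, if
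$$
|a|=|b|\quad\mbox{and}\quad D(a+\tau)=D(b+\tau)\ \mbox{ for every block }\tau\neq0.
$$

\begin{The}\label{main}
If $D$ satisfies (A1)--(A3), then there is a unique power-logarithmic space $V$ with the following two properties.
\begin{itemize}
\item[(i)] Interchangeable blocks have the same $V$-sums.
\item[(ii)] For every $N$ there is a block $\sigma$ such that $a+\sigma\sim b+\sigma$ for all blocks $a,b$, of any lengths, that have their points in $K_N$ and have the same $V$-sums.
\end{itemize}
Moreover, $\dim V\le k+d$.
\end{The}

Let $\varphi_1,\dots,\varphi_\kappa$, $\kappa\le k$, complete the coordinate functions to a basis of $V$. By (i), the auxiliary quantities of {\it every} chain rule for $D$ determine $\varphi_1(X),\dots,\varphi_\kappa(X)$. By (ii), for each $N$ there are fixed points $s_1,\dots,s_m,z\in(0,\infty)^d$ and a function $G$ such that
\begin{equation}\label{form}
D(s_1,\dots,s_m,zx_1,\dots,zx_n)=G\Big(\sum_{j=1}^n\varphi_1(x_j),\dots,\sum_{j=1}^n\varphi_\kappa(x_j)\Big)
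\end{equation}
for all $n$ and all $X\in\Delta_n\cap K_N^n$. For $d=1$, the choice $N=1$ covers every distribution.

In the rest of this section, $D$ satisfies (A1)--(A3) and
$$r=k+d.$$
The formal differences of blocks form a commutative ring $\cR$ with $[x][y]=[xy]$. For a real number $t\ge0$ we write $[t]=[t\one]$. Thus $[2]a$ doubles each point of $a$, while $2a$ repeats each point twice. A list in $K_N^n$ is identified with its block when no topology is involved. Lists are padded with zeros when necessary, and sums of list-valued maps are concatenations.

\begin{Lem}\label{basic}
\begin{itemize}
\item[(i)] If $a\sim b$, then $a+\tau\sim b+\tau$ for every block $\tau$, and $[x]a\sim[x]b$ for every $x\in C$. If also $a\neq0$, then $D(a)=D(b)$.
\item[(ii)] The relation $\sim$ is closed in $K_N^n\times K_N^n$.
\item[(iii)] For nonempty lists without zero points, put $B(a)=(|a|,A(a/|a|))\in\R^r$. Then $B(a)=B(b)$ implies $a\sim b$.
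\item[(iv)] Let $c_1,\dots,c_m$ be continuous maps from the unit sphere of a norm on $\R^p$ to $K_N^n$, where $p>mr$. Then there is $u$ with $c_i(u)\sim c_i(-u)$ for all $i$.
\end{itemize}
\end{Lem}
{\it Proof}:
Fix $\tau\ne0$. As $a$ ranges over $K_N^n$, the mass $|a+\tau|$ stays in a compact subset of $(0,\infty)^d$, so the normalized points stay in some $K_{N'}$. Hence $a\mapsto D(a+\tau)$ is continuous on $K_N^n$. This gives (ii). It also gives $D(a+[t])\to D(a)$ as $t\to0$ for $a\ne0$, and hence the last claim of (i). The other claims of (i) follow from the definition and from $D([x]a)=D(a)$ for $x\neq0$.

The normalization of $a+\tau$ is $Z\circ(a/|a|,\tau/|\tau|)$, where $Z$ depends only on $|a|$ and $|\tau|$. Thus (A3) gives (iii).

For (iv), replace each point $x$ of each $c_i(u)$ by $(1-\varepsilon)x+\varepsilon\one$, and call the result $c_i^\varepsilon(u)$. Apply (T1) to $(B(c_i^\varepsilon(u)))_i\in\R^{mr}$, use (iii), and let $\varepsilon\to0$ along a subsequence, using (ii).

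\hfill\qed

We write $a\preceq\rho$ if $a+\tau\sim\rho$ for some block $\tau$. This relation is transitive and is preserved by sums and by multiplication by $[x]$. Moreover,
\begin{equation}\label{cat}
a+\sigma\sim b+\sigma\ \mbox{ and }\ \sigma\preceq\rho\quad\mbox{imply}\quad a+\rho\sim b+\rho .
\end{equation}
In the next two lemmas we take a cube of maximal dimension and move it along a path. A related device is used for finite-dimensional groups in \cite{GP}. Two points of a cube are called {\it opposite} if they lie on two opposite faces.

\begin{Lem}\label{dom}
For every $L$ there is a block $\sigma$ such that $\sum_{j=0}^J[2^{-j}]b_j\preceq\sigma$ for all $J$ and all $b_0,\dots,b_J\in K_L^L$.
\end{Lem}
{\it Proof}:
We first show that for each compact $H\subset(0,\infty)^d$ there is a block $\rho_H$ with $[x]\preceq\rho_H$ for all $x\in H$. By (T2), the map $B$ on $([1,2]^d)^{r+1}$ has a fibre of dimension at least $(r+1)d-r>(r+1)(d-1)$. The fibre is contained in the product of its $r+1$ projections to $[1,2]^d$. So one projection has dimension $d$ and contains a nonempty open set $U$. Fix a list $e$ in the fibre. By Lemma \ref{basic}(iii), $[x]\preceq e$ for all $x\in U$. Cover $H$ by finitely many sets $y_iU$ and take $\rho_H=\sum_i[y_i]e$.

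Next we find a block $\rho$ with the following property:
\begin{equation}\label{small}
\mbox{for each $N$ there is $\theta>0$ such that $[t]a\preceq\rho$ for $a\in K_N^N$, $0\le t\le\theta$.}
\end{equation}
Call a continuous map $c$ from a $p$-dimensional cube to some $K_M^M$ {\it separated} if $c(u)\not\sim c(u')$ for all opposite $u,u'$. The value $p=0$ is allowed. By Lemma \ref{basic}(iv) for the maximum norm, $p\le r$. Take a separated $c$ with the largest $p$. By Lemma \ref{basic}(ii) and compactness, $c^\varepsilon$ is still separated for small $\varepsilon$. So we may assume that all points of all $c(u)$ lie in a compact $H\subset(0,\infty)^d$. Then $c(u)\preceq\rho$ for all $u$, where $\rho=M\rho_H$.

Given $N$, closedness and compactness also give $\theta>0$ such that
$$c(u)+[s]a\not\sim c(u')+[s']a$$
for all opposite $u,u'$, all $a\in K_N^N$ and all $s,s'\in[0,\theta]$. Let $t\le\theta$. By maximality, the map $(u,s)\mapsto c(u)+[st]a$, $0\le s\le1$, is not separated. The failure can occur only on the faces $s=1$ and $s=0$. Thus $c(u)+[t]a\sim c(u')\preceq\rho$ for some $u,u'$, which proves (\ref{small}).

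By (\ref{small}), some dilate $\rho_1$ of $\rho$ satisfies $b\preceq\rho_1$ for all $b\in K_L^L$. Again by (\ref{small}), $[2^{-m}](\rho_1+\rho)\preceq\rho$ for some $m\ge1$. Induction on $J$ gives $\sum_{j=0}^J[2^{-mj}]\rho_1\preceq\rho_1+\rho$. Grouping the indices by their residues modulo $m$, we see that $\sigma=\sum_{i=0}^{m-1}[2^{-i}](\rho_1+\rho)$ has the required property.

\hfill\qed

By Lemma \ref{basic}(i), the set $I=\{a-b:a\sim b\}$ is an ideal of $\cR$. We have $a-b\in I$ if and only if $a+\sigma\sim b+\sigma$ for some block $\sigma$. Indeed, $a-b=a'-b'$ and $a'\sim b'$ give $a+b'=b+a'\sim b+b'$, and the converse is clear. The next lemma shows that $\sigma$ can be chosen uniformly.

\begin{Lem}\label{unif}
For every $N$ there is a block $\sigma_N$ such that $a+\sigma_N\sim b+\sigma_N$ whenever $a,b\in K_N^N$ and $a-b\in I$. In particular, $\{(a,b)\in K_N^N\times K_N^N:a-b\in I\}$ is closed.
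\end{Lem}
{\it Proof}:
Put
$$\cR_N=\{a-b:a,b\in K_N^N\},\qquad I_L=\{a-b:a,b\in K_L^L,\ a\sim b\}.$$
The sets $I_L$ are symmetric and increase to $I$. They satisfy $I_L+I_{L'}\subset I_{L+L'}$ and $[t]I_L\subset I_L$ for $0\le t\le1$.

For $L\ge2N$, an {\it $(N,L)$-frame} is a map $c=c^+-c^-$, where $c^\pm$ are continuous maps from a cube to $K_N^N$, such that $c(u)-c(u')\notin I_L$ for all opposite $u,u'$. By Lemma \ref{basic}(iv) with $m=2$, the cube has dimension at most $2r$. Let $p(N,L)$ be the largest dimension of an $(N,L)$-frame. It is nonincreasing in $L$, so it equals its minimum $p(N)$ for large $L$. The number $p(N)$ is nondecreasing in $N$ and bounded, so it equals a constant $p$ for all $N\ge N_0$.

It suffices to treat $N\ge2N_0$. Fix $L$ with $p(2N+N_0,L)=p$. We claim that
\begin{equation}\label{contr}
[2](I\cap\cR_N)\subset I_L+(I\cap\cR_N).
\end{equation}
Let $w$ belong to the left hand side. Then $w\in\cR_{2N}$, and $w\in I_{L'}$ for some $L'$. Choose an $(N_0,L+2L')$-frame $c$ of dimension $p$. The map $(u,t)\mapsto c(u)+[t]w$, $0\le t\le1$, has $p+1$ parameters, so it is not a $(2N+N_0,L)$-frame. Hence
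$$
c(u)+[t]w-c(u')-[t']w\in I_L
$$
for some opposite $(u,t)$ and $(u',t')$. This implies $c(u)-c(u')\in I_{L+2L'}$, so $u$ and $u'$ are not opposite. We may therefore assume $t=1$ and $t'=0$. Then $w\in I_L+(c(u')-c(u))$, and $c(u')-c(u)\in I\cap\cR_{2N_0}$. This proves (\ref{contr}). Note that $L$ does not depend on $w$, although $L'$ and $c$ do.

Now let $a,b\in K_N^N$ and $a-b\in I$. Applying (\ref{contr}) $J$ times, we get
$$
a-b=\sum_{j=1}^J[2^{-j}](a_j-b_j)+[2^{-J}](a_J'-b_J'),
$$
where $a_j\sim b_j$ lie in $K_L^L$ and $a_J',b_J'\in K_N^N$. With $\tau_J=\sum_{j=1}^J[2^{-j}]b_j$, it follows that
$$
a+[2^{-J}]b_J'+\tau_J=b+[2^{-J}]a_J'+\sum_{j=1}^J[2^{-j}]a_j\sim b+[2^{-J}]a_J'+\tau_J.
$$
By Lemma \ref{dom} and (\ref{cat}), we can replace $\tau_J$ by a block $\sigma_N$ that depends only on $L$. Letting $J\to\infty$ and using Lemma \ref{basic}(ii), we obtain $a+\sigma_N\sim b+\sigma_N$. The last assertion also follows from Lemma \ref{basic}(ii).

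\hfill\qed

Blocks can be added but not averaged. The next lemma supplies a substitute for averaging. Its proof is a nonlinear form of the bisection of Hobby and Rice \cite{HR,AW}, and keeping the half with fewer pieces is an idea of Stromquist and Woodall \cite{SW}. Let $E_m(N,\delta)$ be the set of sums of at most $m$ terms $[y]-[x]$ with $x,y\in K_N$ and $\|x-y\|\le\delta$.

\begin{Lem}\label{half}
For all $m,s\ge1$, each element of $E_{2^sm}(N,\delta)$ is congruent modulo $I$ to $2^se$ for some $e\in E_{m+r}(N,\delta)$. Moreover, $w\in\cR$ and $2w\in I$ imply $w\in I$.
\end{Lem}
{\it Proof}:
Let $w=\sum_{i=1}^n([y_i]-[x_i])\in E_n(N,\delta)$. Let $\Gamma:[0,n]\to K_N^n$ be the path that starts at $(x_1,\dots,x_n)$ and, during $[i-1,i]$, moves the $i$-th point along the segment from $x_i$ to $y_i$. For $u\in\R^{r+1}$ with $\sum_i|u_i|=n$, put $t_0=0$, $t_i=|u_1|+\dots+|u_i|$ and
$$
c(u)=\sum_{i=1}^{r+1}\Gamma(t_{i-1}+\max\{u_i,0\}).
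$$
By Lemma \ref{basic}(iv), $c(u)\sim c(-u)$ for some $u$. Let $w_\pm$ be the sum of $\Gamma(t_i)-\Gamma(t_{i-1})$ over those $i$ with $\pm u_i>0$. Then
$$w_++w_-=w,\qquad w_+-w_-=c(u)-c(-u)\in I,$$
so $w\equiv2w_+\equiv2w_-$ modulo $I$.

The integers and $t_1,\dots,t_r$ cut $[0,n]$ into at most $n+r$ pieces. Each piece contributes to $w_+$ or to $w_-$ one term $[y]-[x]$, with $x,y$ on one of the segments. Thus one of $w_\pm$ has at most $(n+r)/2$ terms. After $s$ repetitions, at most $2^{-s}n+r$ terms remain. This proves the first claim.

Applied to $[\one]-[0]$, the same argument gives $h\in\cR$ with $[\one]\equiv2h$. If $2w\in I$, then $w\equiv2hw\equiv0$.

\hfill\qed

We now define $V$ to be the space of all $\varphi:C\to\R$ that vanish at $0$, are continuous on every $K_N$, and satisfy $\varphi(a)=\varphi(b)$ whenever $a\sim b$. Each $\varphi\in V$ extends additively to $\cR$ and vanishes on $I$.

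\begin{Lem}\label{dual}
If $w\in\cR$ and $w\notin I$, then $\varphi(w)\ne0$ for some $\varphi\in V$.
\end{Lem}
{\it Proof}:
We choose $\delta_1,\delta_2,\dots>0$ successively so that, for every $J$,
\begin{equation}\label{avoid}
w\notin I+\sum_{j=1}^JE_{j+r+1}(j,\delta_j).
\end{equation}
Suppose that no $\delta_J$ were suitable. Then there would be representations of $w$ with $\delta_J\to0$, all involving a fixed number of points of $K_J$. Along a subsequence these points converge, and the last summand becomes zero in the limit. By Lemma \ref{unif}, the limit contradicts (\ref{avoid}) for $J-1$.

In the real vector space with basis $\{[x]:x\ne0\}$, let $U$ be the sum of the linear span of $I$ and the convex hull of $\bigcup_jE_j(j,\delta_j)$. It is convex and symmetric. It is also absorbing, because for $x\in K_j$ the element $[x]=[x]-[0]$ is a finite sum of elements of $E_1(j,\delta_j)$.

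We show that $w\notin U$. Otherwise $w=\sum_i\lambda_ie_i+\sum_l\mu_lw_l$, where $\lambda_i\ge0$, $\sum_i\lambda_i=1$, $e_i\in\bigcup_jE_j(j,\delta_j)$ and $w_l\in I$. The elements
$$
2^sw-\sum_i\lfloor2^s\lambda_i\rfloor e_i-\sum_l\lfloor2^s\mu_l\rfloor w_l,\qquad s=1,2,\dots,
$$
have bounded integer coefficients and are supported in a fixed finite set. So they take finitely many values, all lying in one set $E_M(j_0,\delta_{j_0})$. For $2^s\ge M$ and a suitable $J$, we obtain
$$
2^sw\in I+\sum_{j=1}^JE_{2^s(j+1)}(j,\delta_j).
$$
By Lemma \ref{half}, $2^s(w-e)\in I$ for some $e\in\sum_{j\le J}E_{j+r+1}(j,\delta_j)$, and then $w-e\in I$. This contradicts (\ref{avoid}).

The Hahn--Banach theorem, applied to the Minkowski functional of $U$, gives a linear functional $\Lambda$ with $|\Lambda|\le1$ on $U$ and $\Lambda(w)\ge1$. It vanishes on $I$, since $U$ contains the span of $I$. Put $\varphi(x)=\Lambda([x])$. If $x,y\in K_j$ and $\|x-y\|\le\delta_j$, then $j([y]-[x])\in U$, so $|\varphi(y)-\varphi(x)|\le1/j$. Hence $\varphi$ is continuous on every $K_N$, and $\varphi\in V$.

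\hfill\qed

\begin{Lem}\label{ball}
Let $\gamma=(\gamma_1,\dots,\gamma_v)$ be a basis of a power-logarithmic space. For any given radius, the set $\{\gamma(a):a\in K_2^n\}\subset\R^v$ contains a ball of that radius when $n$ is large.
\end{Lem}
{\it Proof}:
A nonzero element of the space is analytic on $(0,\infty)^d$ and tends to $0$ along rays to the origin, so it is not constant on the interior of $K_2$. Therefore the partial derivatives of $\gamma$ at interior points of $K_2$ span $\R^v$. It follows that $a\mapsto\gamma(a)$ is a submersion at some interior point of $K_2^v$, and its image contains a ball. Sums of copies of this ball give arbitrarily large balls.

\hfill\qed

{\it Proof of Theorem \ref{main}}:
We first bound the dimension of the space $V$ defined above. If $\dim V>r$, there are $\psi_1,\dots,\psi_{r+1}\in V$ and points $x_1,\dots,x_{r+1}$ in some $K_N$ such that $\psi_i(x_j)$ is $1$ for $i=j$ and $0$ otherwise. For an integer $M$ and $0\le t\le M$, the blocks
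$$c_j(t)=\lfloor t\rfloor[x_j]+[(t-\lfloor t\rfloor)x_j]$$
are represented by a continuous path in $K_N^M$. For $u\in\R^{r+1}$ with $\max_j|u_j|=1$, put $c(u)=\sum_jc_j(M\max\{u_j,0\})$. Then
$$\psi_i(c(u))-\psi_i(c(-u))=Mu_i+O(1),$$
uniformly in $u$ and $M$. For large $M$ this contradicts Lemma \ref{basic}(iv). Thus $v=\dim V\le r=k+d$.

The space $V$ contains the coordinate functions, and it is invariant under dilations by Lemma \ref{basic}(i). In logarithmic coordinates, (T4) shows that it consists of exponential polynomials. As $t\to0$, the operators $\varphi(x)\mapsto\varphi(tx)$ tend to zero on $V$. So do their eigenvalues $t^{\alpha_1+\dots+\alpha_d}$, where $\alpha$ runs over the exponents that occur. Hence ${\rm Re}\sum_i\alpha_i>0$, and $V$ is a power-logarithmic space. Property (i) holds by definition.

To prove (ii), let $\gamma$ be a basis of $V$ and put $c_0=2\max_{K_N}\|\gamma\|$. By Lemma \ref{ball}, there are $n_0$ and $\rho\in K_2^{n_0}$ such that every vector within distance $vc_0$ of $\gamma(\rho)$ is the value of $\gamma$ on some list in $K_2^{n_0}$. Let $a=\sum_{i=1}^n[x_i]$ and $b=\sum_{i=1}^n[y_i]$ have their points in $K_N$, with $\gamma(a)=\gamma(b)$. By (T3), we can order the pairs $(x_i,y_i)$ so that the partial sums $S_i=\sum_{j\le i}(\gamma(x_j)-\gamma(y_j))$ have norm at most $vc_0$. Choose $\rho_i\in K_2^{n_0}$ with $\gamma(\rho_i)=\gamma(\rho)+S_i$ and $\rho_0=\rho_n=\rho$.

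The blocks $\rho_{i-1}+[x_i]$ and $\rho_i+[y_i]$ have the same $V$-sums, and they lie in $K_{N'}^{N'}$ for $N'=N+n_0+1$. Lemmas \ref{dual} and \ref{unif} give
$$
\sigma_{N'}+\rho_{i-1}+[x_i]\sim\sigma_{N'}+\rho_i+[y_i],\qquad i=1,\dots,n.
$$
Using these relations one after another, we obtain $a+\sigma\sim b+\sigma$ for $\sigma=\sigma_{N'}+\rho$. This block does not depend on $a$, $b$ or $n$.

Finally, let $V'$ be a power-logarithmic space with (i) and (ii). By (i), $V'\subset V$. By (ii), blocks with the same $V'$-sums differ by an element of $I$, so they have the same $V$-sums. By Lemma \ref{ball} for $V$, this forces $V'=V$.

\hfill\qed

The block $\sigma$ cannot be omitted in general. For $d=1$, the min-entropy $-\log\max_jx_j$ satisfies (A1)--(A3) with $k=1$. Its space $V$ is spanned by $x$ alone, since (ii) holds with $\sigma=[N]$. Yet the min-entropy is not constant.

\section{Characterizations by power-logarithmic sums}

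Each of the following conditions allows us to remove the adjoined outcomes from Eq.(\ref{form}).
\begin{itemize}
\item[(C1)] {\it Analyticity}: $D$ is real analytic on each $\Delta_n^\circ$.
\item[(C2)] {\it Monotonicity}: $D$ is real-valued and does not increase when the same transition matrix is applied to all $d$ distributions.
\item[(C3)] {\it Solvability}: (A3) holds with $A=D$, and the equality $F(Z;D(X_1),D(X_2))=F(Z;D(X_1'),D(X_2))$ implies $D(X_1)=D(X_1')$.
\end{itemize}
In (C1) and (C2), nothing further is required of $A$ or $F$. Condition (C3) holds for the rule in Eq.(\ref{one}) and for the system $(D_{\alpha,\beta},M_\beta)$.

\begin{The}\label{global}
Let $D$ satisfy (A1), (A2) and at least one of (C1)--(C3). Then $D$ has a chain rule with $k$ auxiliary quantities if and only if it is a function of the $V$-sums for some power-logarithmic space $V$ with $\dim V\le k+d$. In that case one can take the space $V$ of Theorem \ref{main}, and the least possible $k$ is $\dim V-d$. Under (C3), $D$ also determines these $V$-sums.
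\end{The}
{\it Proof}:
Let $\gamma$ be a basis of a power-logarithmic space that includes the coordinate functions. By invariance, there are matrices $T(y)$ with $\gamma(yx)=T(y)\gamma(x)$. Hence
\begin{equation}\label{linear}
\gamma(Z\circ(X_1,\dots,X_n))=\sum_{i=1}^nT(z_i)\gamma(X_i).
\end{equation}
Since $d$ components of $\gamma(X)$ are equal to $1$, the remaining ones serve as auxiliary quantities for every function of $\gamma(X)$.

Conversely, let $V$ be given by Theorem \ref{main}, and let $a,b$ be normalized lists with the same $V$-sums. We delete their zero points. There is a block $\sigma\ne0$ with $a+\sigma\sim b+\sigma$. It remains to show that $D(a)=D(b)$. The claim about the least $k$ then follows, because $V$ depends only on $D$.

Assume (C3). The equality $D(a+\sigma)=D(b+\sigma)$ reads $F(Z;D(a),D(\sigma))=F(Z;D(b),D(\sigma))$, so $D(a)=D(b)$. Also, $D=A$ determines the $V$-sums by Lemma \ref{basic}(iii).

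Assume (C2). Splitting an outcome in fixed proportions and merging it again are both given by transition matrices. Hence
\begin{equation}\label{split}
[\lambda x]+[(1-\lambda)x]\sim[x],\qquad0\le\lambda\le1.
\end{equation}
Repeated use of $a+\sigma\sim b+\sigma$ gives $na+\sigma\sim nb+\sigma$. Multiplying by $[1/n]$ and using (\ref{split}), we get $a+[1/n]\sigma\sim b+[1/n]\sigma$. Letting $n\to\infty$ gives $a\sim b$.

Assume (C1). Let $\mathcal F$ consist of the components of the maps $\omega\mapsto|\omega|$ and $\omega\mapsto D(\omega+\tau)$, $\tau\ne0$. Two blocks are interchangeable exactly when all members of $\mathcal F$ agree on them, and these functions are analytic on each $O_n=((0,\infty)^d)^n$. At any point their differentials span a space of dimension at most $r$. Otherwise $r+1$ of them would be jointly injective on a small $(r+1)$-dimensional ball, contrary to Lemma \ref{basic}(iv).

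Let $s$ be the largest such dimension, over all $n$ and all points. Choose $g=(g_1,\dots,g_s)$ from $\mathcal F$ and a closed $s$-dimensional ball $H$ in some $O_n$ that $g$ maps diffeomorphically into $\R^s$. As $\varepsilon\to0$, the maps $\tau\mapsto g([\varepsilon]\sigma+\tau)$ converge to $g$ uniformly on $H$. By the stability of the Brouwer degree, for a small $\varepsilon>0$ the image of the interior of $H$ contains an open set. By Sard's theorem, this map has rank $s$ at some $\tau_1$.

Let $m$ be the length of $\sigma$. Near $([\varepsilon]\sigma,\tau_1)\in O_{m+n}$ we can choose a coordinate box $W$ whose coordinates include $g_1,\dots,g_s$ and all coordinates of the first $m$ points. By the maximality of $s$, the differential of each member of $\mathcal F$ is a combination of $dg_1,\dots,dg_s$ throughout $W$. So on $W$ each member of $\mathcal F$ is a function of $g$. Every $\omega\in W$ is therefore interchangeable with a list whose first $m$ points form $[\varepsilon]\sigma$. Thus $\sigma\preceq\omega$ for all $\omega$ in the open set $[1/\varepsilon]W$. By (\ref{cat}), we have $D(a+\omega)=D(b+\omega)$ on this set, and by analyticity on all of $O_{m+n}$. Replacing $\omega$ by $[t]\omega$ and letting $t\to0$, we obtain $D(a)=D(b)$.

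\hfill\qed

Under (C3), Theorem \ref{global} says that the chain rule is the linear rule (\ref{linear}), up to a one-to-one change of variables. For $d=1$, a power-logarithmic space of dimension $k+1$ is the solution space of
$$
\Big(x\frac{d}{dx}-1\Big)\prod_{i=1}^k\Big(x\frac{d}{dx}-\alpha_i\Big)\varphi=0,\qquad{\rm Re}\,\alpha_i>0,
$$
where the list $(\alpha_i)$ is closed under conjugation. This follows from the Cayley--Hamilton theorem for $x\,d/dx$ on $V$. Hence an entropy covered by Theorem \ref{global} that needs exactly $k$ auxiliary quantities has exactly $k$ exponents, counted with multiplicity.

\section{Application to the two-parameter extended relative entropy}

In this section $d=2$, and we write $x_j=(p_j,q_j)$ and $D(X)=D(P\|Q)$. The $f$-divergence of a convex function $f$ on $(0,\infty)$ with $f(1)=0$ is $D_f(P\|Q)=\sum_jq_jf(p_j/q_j)$. For real $\alpha$, let $T_\alpha$ be the $f$-divergence with $f''(t)=t^{\alpha-2}$. This is the normalized Tsallis relative entropy
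$$
T_\alpha(P\|Q)=\frac{M_\alpha(P\|Q)-1}{\alpha(\alpha-1)},\qquad(\alpha\ne0,1),
$$
while $T_1$ and $T_0$ are the relative entropies in the two directions. The following characterization uses no axiom in which a power appears.

\begin{The}\label{twopar}
Let $d=2$, and let $D$ be real-valued and satisfy (A1) and (A2). Then $D$ satisfies (C2) and has a chain rule with two auxiliary quantities if and only if
$$D=G(T_\alpha,T_\beta)$$
for some real $\alpha\neq\beta$ and some $G$ that is nondecreasing for the componentwise order on the range of $(T_\alpha,T_\beta)$.
\end{The}
{\it Proof}:
Such a function is monotone, and it has the chain rule by Eq.(\ref{linear}). For the converse, apply Theorem \ref{global}. By (\ref{split}), each $\varphi\in V$ is additive along rays, so $\varphi(p,q)=qf(p/q)$. The map $\varphi\mapsto t^2f''(t)$ has kernel spanned by $p$ and $q$. Its image is invariant under dilations and has dimension at most two. If the image is zero, then $D$ is constant. Otherwise $D=G(\mu)$, where $\mu(X)=\sum_jq_jf(p_j/q_j)$ for a scalar or vector function $f$ with $f(1)=0$, and $t^2f''(t)$ is one of
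$$
t^\alpha,\qquad(t^\alpha,t^\beta),\qquad t^\alpha(1,\log t),\qquad t^\alpha(\cos(\omega\log t),\sin(\omega\log t)).
$$
Here $\alpha,\beta,\omega$ are real, $\alpha\ne\beta$ and $\omega\ne0$.

On the lists $[\lambda]X+[1-\lambda]X'$, the function $\mu$ is affine in $\lambda\in[0,1]$ and $D$ is continuous in $\lambda$. So the range $\Omega$ of $\mu$ is convex, and $G$ is continuous on every segment in $\Omega$.

For $t>h>0$, put $\xi=f(t+h)+f(t-h)-2f(t)$. Take $X$ with an outcome $(tq,q)$, $q>0$, and let $X'$ be obtained by splitting it into $((t\pm h)q/2,q/2)$. Then $\mu(X')-\mu(X)=q\xi/2$. Let $\Xi$ be the convex cone generated by all the vectors $\xi$. Its closure contains every $f''(t)$. In particular, $\Xi$ and $\Omega$ have interior points.

Let $m$ range over a compact subset of the interior of $\Omega$. For all sufficiently small $\lambda$ we can write $m=\mu([\lambda]X+[1-\lambda]X'')$ for some $X''$. Replacing $X$ by $X'$ and using (C2), we get $G(m)\le G(m+\lambda q\xi/2)$. By many small steps near the segment from $m$ to $m'$, it follows that $G(m)\le G(m')$ for interior points $m,m'$ with $m'-m\in\Xi$.

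This extends to $m'-m\in\overline\Xi$: add to $m'$ a small multiple of an interior vector of $\Xi$, and use continuity on segments. It then extends to all $m,m'\in\Omega$, by moving both points the same small fraction of the way to a fixed interior point.

In the four cases, $\overline\Xi$ contains respectively the positive half-line, the closed positive quadrant, the half-plane $\{m_1\ge0\}$ and the whole plane. In the second case we have the claim. In the first and third cases $D$ is a nondecreasing function of $T_\alpha$ alone, and in the fourth it is constant.

\hfill\qed

If $D$ in Theorem \ref{twopar} is an $f$-divergence, then $G$ is affine and $G(0)=0$. So $D=aT_\alpha+bT_\beta$ with $a,b\ge0$. The relative entropy of \cite{Furu2} is the member
$$
D_{\alpha,\beta}=\frac{\alpha(\alpha-1)}{\alpha-\beta}T_\alpha+\frac{\beta(1-\beta)}{\alpha-\beta}T_\beta
$$
of this family. For an arbitrary number of auxiliary quantities we have the following.

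\begin{Prop}
An $f$-divergence satisfies (A3) for some $k$ if and only if $f$ is a finite complex linear combination of functions $t^\alpha(\log t)^\nu$, with $\alpha\in\mathbb C$ and $\nu\in\{0,1,2,\dots\}$.
\end{Prop}
{\it Proof}:
Put $\varphi(p,q)=qf(p/q)$ and $\varphi(0)=0$. If $f$ has this form, then $p$, $q$ and the dilates of $\varphi$ span a power-logarithmic space, and Eq.(\ref{linear}) applies. Conversely, assume (A3) and let $a\sim b$. Choose $\tau\ne0$ so that $|a+\tau|$ is a multiple of $\one$. Since $\varphi$ is homogeneous, $D_f(a+\tau)=D_f(b+\tau)$ gives $\varphi(a)=\varphi(b)$. Thus $\varphi$ belongs to the space $V$ constructed in Section 3.

\hfill\qed

Consequently the total variation distance and the Jensen--Shannon divergence have no chain rule with finitely many continuous auxiliary quantities, since for them $f(e^s)$ is not an entire function of $s$. On the other hand, the $f$-divergence with $t^2f''(t)=1+\cos\log t$ has a chain rule with three. Thus, for monotone relative entropies, nonreal exponents first appear at $k=3$.

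\section{Conclusion}

The powers in the axioms for generalized entropies need not be postulated. Under continuity, symmetry and expansibility, they are forced by the requirement that each branch contribute finitely many continuous quantities to a chain rule. In general this holds in the form of Eq.(\ref{form}), with finitely many outcomes adjoined. For analytic measures, monotone measures and solvable chain rules it holds for all distributions with a common support. Among monotone relative entropies, two auxiliary quantities lead exactly to the nondecreasing functions of two normalized Tsallis relative entropies.

Two questions are not settled here. Without any of (C1)--(C3), we do not classify the further dependence on large outcomes that is possible when the block $\sigma$ is absent, as in the min-entropy. Also, (A1) excludes the Hartley entropy and the R\'enyi relative entropy of infinite order, which are discontinuous when an outcome disappears. Lemmas \ref{dom} and \ref{unif} use this continuity in an essential way.

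\begin{thebibliography}{99}
\bibitem{AW} N. Alon and D. B. West, The Borsuk--Ulam theorem and bisection of necklaces, Proc. Amer. Math. Soc. 98 (1986), 623--628.
\bibitem{BH} D. R. Brown and R. S. Houston, Cancellative semigroups on manifolds, Semigroup Forum 35 (1987), 279--302.
\bibitem{CCY} R. Cruz, F. P. Calmon and Q. Yu, A complete characterization of tensorizable $f$-divergences, arXiv:2608.28556.
\bibitem{ESS} B. Ebanks, P. Sahoo and W. Sander, Characterizations of Information Measures, World Scientific, 1998.
\bibitem{ET} A. Enciso and P. Tempesta, Uniqueness and characterization theorems for generalized entropies, arXiv:1702.01336.
\bibitem{Eng} M. Engert, Finite dimensional translation invariant subspaces, Pacific J. Math. 32 (1970), 333--343.
\bibitem{Furu1} S. Furuichi, On uniqueness theorems for Tsallis entropy and Tsallis relative entropy, IEEE Trans. Inform. Theory 51 (2005), 3638--3645.
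\bibitem{Furu2} S. Furuichi, An axiomatic characterization of a two-parameter extended relative entropy, arXiv:0810.5399.
\bibitem{GP} A. M. Gleason and R. S. Palais, On a class of transformation groups, Amer. J. Math. 79 (1957), 631--648.
\bibitem{GS} V. S. Grinberg and S. V. Sevast'yanov, Value of the Steinitz constant, Funct. Anal. Appl. 14 (1980), 125--126.
\bibitem{HR} C. R. Hobby and J. R. Rice, A moment problem in $L_1$ approximation, Proc. Amer. Math. Soc. 16 (1965), 665--670.
\bibitem{Hob} A. Hobson, A new theorem of information theory, J. Stat. Phys. 1 (1969), 383--391.
\bibitem{HW} W. Hurewicz and H. Wallman, Dimension Theory, Princeton University Press, 1941.
\bibitem{IMS} V. M. Ili\'c, E. H. Mulali\'c and M. S. Stankovi\'c, Comments on ``A two-parameter generalization of Shannon--Khinchin axioms and the uniqueness theorem'', arXiv:1301.6935.
\bibitem{IS} V. M. Ili\'c and M. S. Stankovi\'c, Generalized Shannon--Khinchin axioms and uniqueness theorem for pseudo-additive entropies, arXiv:1311.0323.
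\bibitem{Lei} T. Leinster, Entropy and Diversity: The Axiomatic Approach, Cambridge University Press, 2021.
\bibitem{MGV} A. Marthe, A. Garivier and C. Vernade, Beyond average return in Markov decision processes, arXiv:2310.20266.
\bibitem{Row} M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. G. Bellemare and W. Dabney, Statistics and samples in distributional reinforcement learning, arXiv:1902.08102.
\bibitem{SW} W. Stromquist and D. R. Woodall, Sets on which several measures agree, J. Math. Anal. Appl. 108 (1985), 241--248.
\bibitem{WS} T. Wada and H. Suyari, A two-parameter generalization of Shannon--Khinchin axioms and the uniqueness theorem, arXiv:cond-mat/0608139.
\end{thebibliography}

\end{document}
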